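# Segmentation with arbitrary length distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Csűrös et al. computed posterior segment class probabilities in $O(nC)$ time, for a sequence of length $n$ and $C$ classes, when the prior is uniform over segmentations with given minimum segment lengths. We extend their result to general length distributions, for which the standard recurrences take quadratic time. For every hidden semi-Markov model, we compute the posterior class and boundary probabilities within additive error $\varepsilon$. The expected time is $O(n(C\log n+C^2)\log(nC/\varepsilon))$ when the sequence is drawn from the model, and the error bound holds for every sequence of positive probability. For mixtures of boundedly many log-concave or log-convex length distributions, the same time bound holds in the worst case, with relative error. For arbitrary distributions tabulated to $O(\log n)$ binary places, the worst-case time is $O(n(C\sqrt n+C^2)\log(nC/\varepsilon))$. All bounds include the cost of finite-precision arithmetic. The $C^2$ terms disappear when all class changes have equal weight.

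## 1 Introduction

A *segmentation* of a sequence $\mathbf x=x_1\cdots x_n$ labels each position with one of $C$ classes, and its *segments* are the maximal runs of equal labels. Given a prior on segmentations and a letter distribution for each class, one wants the posterior probability that a position belongs to a class, or that a segment begins or ends there. The forward-backward algorithm computes these in time linear in $n$ for hidden Markov models, whose segment lengths are geometric [1]. Csűrös, Cheng, Grimm, Halawani and Landreau [2] obtained an $O(nC)$ bound for the *isochore distribution*, which is uniform over the segmentations that respect given minimum lengths. They also noted that shifted geometric lengths can be handled.

Many applications need other length distributions. Gene finders, for instance, use empirical exon lengths [3]. In the resulting *hidden semi-Markov models*, the standard recurrences spend $\Theta(nD)$ operations per class, where $D$ is the largest allowed length [4]. This is quadratic when lengths are unrestricted, and the factor $D$ is still present in recent genome-scale algorithms [5]. It can be avoided for distributions generated by a few auxiliary states [6], by fitting a sum of exponentials [7], or by resorting to Markov chain sampling [8]. For the best segmentation, near-linear algorithms are known when the length scores are concave or convex, or consist of a few such pieces [9, 10].

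Our aim is to remove the restriction on the length distribution from the posterior computation of [2, Theorem 3], while keeping the time nearly linear. The table gives our bounds for error $n^{-O(1)}$, $C\le n$, and equally weighted class changes as in [2].

| Length distributions | Time | Error | Theorem |
|---|---|---|---|
| Arbitrary, in a hidden semi-Markov model | $O(nC\log^2 n)$, expected under the model | additive | 1 |
| Mixtures of $O(1)$ components, each within a factor $n^{O(1)}$ of log-concave or log-convex on an interval | $O(nC\log^2 n)$, worst case | relative | 2 |
| Arbitrary, with nonzero probabilities at least $n^{-O(1)}$ | $O(n^{3/2}C\log n)$, worst case | relative | 3 |

To our knowledge, no near-linear bound with an accuracy guarantee has been published for either of the first two classes of models. For the isochore distribution itself, the algorithm of [2] remains faster; the gain is in the range of priors. We also treat the best segmentation under nearly concave or convex integer scores (Theorem 4), and identify an obstacle to making Theorem 1 a worst-case bound (Theorem 5).

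The main difficulty is numerical. With unit-cost exact arithmetic, online convolution [11, 12] evaluates the recurrences in $O(n\log^2n)$ operations per class. However, the convolved numbers can differ by factors of $2^{\Theta(n)}$, and a small one may decide the posterior later on. A fast Fourier transform controls the error only relative to the norms of its inputs (see [13] for an analysis in semi-Markov models). Compensating with $\Theta(n)$-bit numbers brings back the quadratic time.

Exponential rescaling is a known remedy [14]. Van der Hoeven [15] and Bui [16] use it to multiply polynomials with small error relative to the Newton polygons of both factors. Bringmann and Cassis [17] treat the related $(\min,+)$-convolution of two nearly convex sequences. Forward variables need not be close to their Newton polygon, so these guarantees do not apply directly. We adapt their ideas for Theorems 2 and 4. Theorem 1 rests on a different argument, which perturbs the prior and certifies that the perturbation was harmless.

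### 1.1 Model and cost of arithmetic

As in [2], the letters $X_i$ are independent given the segmentation $\mathbf Z$, and $p_z(x)=\mathbb P\{X_i=x\mid Z_i=z\}$. We write
$$\Xi_z(j,i)=\prod_{t=j}^{i}p_z(x_t),$$
an empty product being 1. The observed sequence is assumed to have positive probability. Logarithms are binary, $n\ge2$, and $0<\varepsilon\le1/2$. Throughout,
$$b=\lceil c_0\log(nC/\varepsilon)\rceil$$
for a sufficiently large constant $c_0$.

Time is measured on a random access machine with words of $\Theta(\log(nC))$ bits. An input number is either zero or a floating-point number whose exponent fits in $O(1)$ words, and the first $t$ bits of its mantissa can be read in $O(t)$ time. The integer parameters $b$, $k$ and $\Delta$ are at most polynomial in $nC$. On this machine, two $t$-bit integers, with $t$ polynomial in $nC$, can be multiplied in $O(t)$ time [18]. Hence floating-point addition, multiplication and division with $t$-bit mantissas take $O(t)$ time. Any $\Xi_z(j,i)$ is obtained in $O(1)$ such operations from prefix products of the nonzero factors and prefix counts of the zero factors.

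## 2 Semi-Markov distributions

A prior is specified by nonnegative initial weights $\pi(z)$, transition weights $\tau(z',z)$ with $\tau(z,z)=0$, and length weights $w_z(d)$ for $1\le d<n$. The last segment has its own length weights $v_z(d)$ for $1\le d\le n$.

**Definition 1.** *A segmentation $\mathbf z$ whose segments have classes $c_1,\dots,c_r$ and lengths $d_1,\dots,d_r$ has weight*
$$W(\mathbf z)=\pi(c_1)\Bigl(\prod_{t=1}^{r-1}w_{c_t}(d_t)\,\tau(c_t,c_{t+1})\Bigr)v_{c_r}(d_r).$$
*Its prior probability is $W(\mathbf z)/N$, where $N=\sum_{\mathbf z}W(\mathbf z)>0$. The prior is* normalized *if all of $\sum_z\pi(z)$, $\sum_z\tau(z',z)$, $\sum_dw_z(d)$ and $v_z(d)$ are at most 1.*

In the isochore distribution, all initial weights and all class changes have weight 1, and $w_z=v_z$ is the indicator of $d\ge m_z$. In a hidden semi-Markov model, $\pi$ and $\tau$ are stochastic, $w_z(d)$ is the probability of length $d$, and $v_z(d)$ is the probability of length at least $d$. The latter prior is normalized, with $N=1$.

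Put $T=C$ if $\tau(z',z)$ depends only on $z'$ for $z\ne z'$, and $T=C^2$ otherwise. A vector can be multiplied by $\tau$ or its transpose using $O(T)$ additions and multiplications. In the first case this is done with prefix and suffix sums, as in [2].

### 2.1 Recurrences for the posteriors

Let $q_z(i)$, $q_{\to z}(i)$ and $q_{z\to}(i)$ be the posterior probabilities that position $i$ lies in, begins, or ends a segment of class $z$. We call these $3nC$ numbers *the posteriors*. Let
$$Q=Q(\mathbf x)=\sum_{\mathbf z}W(\mathbf z)\,\mathbb P\{\mathbf X=\mathbf x\mid\mathbf Z=\mathbf z\}=N\,\mathbb P\{\mathbf X=\mathbf x\}.$$
Set $\lambda_z(0)=\pi(z)$. For $0<i<n$ and $0\le j<n$, define
$$L_z(i)=\sum_{0\le j<i}\lambda_z(j)\,\Xi_z(j+1,i)\,w_z(i-j),\qquad \lambda_z(i)=\sum_{z'}L_{z'}(i)\tau(z',z);\tag{1}$$
$$R_z(j)=\Xi_z(j+1,n)v_z(n-j)+\sum_{j<i<n}w_z(i-j)\,\Xi_z(j+1,i)\,\varrho_z(i),\qquad \varrho_z(i)=\sum_{z'}\tau(z,z')R_{z'}(i).\tag{2}$$
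These are the usual semi-Markov recurrences [4]. Cutting a segmentation at a boundary gives
$$Q=\sum_z\pi(z)R_z(0),\qquad q_{\to z}(j+1)=\frac{\lambda_z(j)R_z(j)}Q,\qquad q_{z\to}(i)=\frac{L_z(i)\varrho_z(i)}Q,\tag{3}$$
and $q_{z\to}(n)=q_z(n)$. Likewise, a change from $z'$ to $z$ after position $i$ has probability $L_{z'}(i)\tau(z',z)R_z(i)/Q$. Summing over the segment that contains position $t$ gives
$$Q\,q_z(t)=\sum_{j<t}\lambda_z(j)\Xi_z(j+1,n)v_z(n-j)+\sum_{j<t\le i<n}\lambda_z(j)\Xi_z(j+1,i)w_z(i-j)\varrho_z(i).\tag{4}$$

### 2.2 Reduction to tile products

Following the method of online convolution [11, 12], we group the pairs $(i,j)$ into squares.

**Lemma 1.** *Let $1\le d_0\le d_1<n$. The set $\{(i,j): 0\le j<i<n,\ d_0\le i-j\le d_1\}$ can be partitioned in $O(n)$ time into squares $I\times J$ with $\max J<\min I$. Their sides are powers of two, and $O(n/s)$ of them have side $s$.*

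*Proof.* Start with $[0,n')^2$, where $n'\in[n,2n)$ is a power of two. Within this square, the set is the intersection of the half-planes $i<n$, $i-j\ge d_0$ and $i-j\le d_1$. Keep a square if it lies in all three, discard it if it misses one of them, and otherwise split it into four. A split square is crossed by one of three lines, and each line crosses $O(n/s)$ squares of side $s$. Finally, $d_0\ge1$ gives $\max J<\min I$. □

Suppose that each $w_z$ is a sum of at most $k$ nonnegative *components* $g$, each vanishing outside an interval $[d_0,d_1]$. The squares that Lemma 1 gives for a component are its *tiles*. A *tile product* maps a nonnegative vector $(a_j)_{j\in J}$ to
$$y_i=\sum_{j\in J}g(i-j)\,a_j,\qquad i\in I.\tag{5}$$
The transposed product has the same form with $g$ reflected, and we use the same name for it. Our hypotheses on $g$ will all be invariant under reflection.

**Lemma 2.** *Suppose that tile products of side $s$ can be computed in time $M(s)\ge sb$, with relative error $O(2^{-b})$ in each entry. Then $Q$ and the posteriors can be computed with relative error $\varepsilon$ in time*
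$$O\Bigl(kC\sum_s\frac ns M(s)+nTb\Bigr),$$
*where $s$ runs over the powers of two up to $n$.*

*Proof.* For a tile of class $z$, put $c=\max J$ and
$$a_j=\lambda_z(j)\,\Xi_z(j+1,c),\qquad e_i=\Xi_z(c+1,i)\,\varrho_z(i).\tag{6}$$
Sweep from left to right. As soon as $\lambda_z(c)$ is known, compute (5) and add $\Xi_z(c+1,i)y_i$ to $L_z(i)$ for each $i\in I$. Every tile that contributes to $L_z(i)$ has $c<i$, so $L_z(i)$ is complete when it is needed.

Next, sweep from right to left. As soon as $\varrho_z(\min I)$ is known, compute $y'_j=\sum_{i\in I}g(i-j)e_i$ and add $\Xi_z(j+1,c)y'_j$ to $R_z(j)$ for each $j\in J$. This evaluates (1) and (2), and hence (3).

The first sum in (4) is a prefix sum. To the second, a tile contributes
$$\sum_{j\in J,\ j<t}a_jy'_j\quad\text{if }t\le c,\qquad\qquad\sum_{i\in I,\ i\ge t}y_ie_i\quad\text{if }t>c.$$
These are prefix sums for $t\in J$, suffix sums for $t\in I$, a constant for $t$ between $J$ and $I$, and zero elsewhere. We record the constant at the $O(\log n)$ nodes of a binary tree that cover its interval. One downward pass at the end distributes all recorded values. There are $O(kCn)$ tiles, so the time bound follows.

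It remains to bound the errors. All quantities are nonnegative, nothing is subtracted, and zeros are computed exactly. Measure the error of a positive quantity $y$ by $|\ln(\tilde y/y)|$. A sum or a tile product increases the largest error of its arguments by $O(2^{-b})$. A product or quotient adds the errors of its two arguments, plus $O(2^{-b})$.

In each product of the two sweeps, at most one factor depends on earlier forward or backward variables. The errors therefore accumulate additively, to at most $(nC)^{O(1)}2^{-b}$. The outputs are formed by summing products of $O(1)$ such quantities and dividing by $Q$. Their relative error is at most $\varepsilon$ when $c_0$ is large enough. □

## 3 Algorithms for posterior probabilities

Our basic operation is ordinary fixed-point convolution. Write $\|a\|$ for the largest entry of $a$.

**Lemma 3.** *Let $g$ and $a$ be nonnegative sequences of length $O(s)$, let $y=g*a$, and let $h\ge\log(2s)$ be an integer. In $O(sh)$ time one can compute $\tilde y\ge0$ with*
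$$0\le y_i-\tilde y_i\le2^{-h}\|g\|\,\|a\|\qquad\text{for all }i.$$

*Proof.* We may assume that both sequences are nonzero. Scale them by powers of two so that their maxima lie in $[1,2)$, and round down to $h+\log s+O(1)$ binary places. This causes at most the stated error. Pack each sequence into an integer, with $O(h)$ bits per entry so that no carries pass between entries of the product. One integer multiplication now gives the convolution of the rounded sequences. □

If $g\ge2^{-\Delta}\|g\|$ on all of $I-J$, then every entry of (5) is at least $2^{-\Delta}\|g\|\|a\|$. In this case Lemma 3 gives
$$M(s)=O(s(b+\Delta)).\tag{7}$$

### 3.1 Arbitrary length distributions

Consider a normalized prior. Its length weights may contain zeros and arbitrarily small values, so (7) need not apply. Add $\delta=2^{-\Delta}$ to every $w_z(d)$, leaving $\pi$, $\tau$ and $v$ unchanged. Denote the resulting quantities by $W_\delta$, $N_\delta$ and $Q_\delta$. The new length weights lie in $[\delta,2]$. By (7) and Lemma 2 with $k=1$, the perturbed model is solved with relative error $\varepsilon/40$ in time
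$$O\bigl(n(b+\Delta)(C\log n+T)\bigr).\tag{8}$$

For a particular sequence, even a very small $\delta$ can change the posteriors completely. The next lemma gives a test that excludes this, and an estimate showing that it is rare.

**Lemma 4.** *Consider a normalized prior.*

(a) *If $Q_{2\delta}\le(1+\eta)Q_\delta$, then $(1-\eta)Q_\delta\le Q\le Q_\delta$, and the posterior probabilities of any event under $W$ and $W_\delta$ differ by at most $\eta$.*

(b) *If $n^2\delta\le1$, then $\sum_{\mathbf x}\bigl(Q_\delta(\mathbf x)-Q(\mathbf x)\bigr)\le2n^3\delta$.*

*Proof.* (a) The function $\delta\mapsto Q_\delta$ is a polynomial with nonnegative coefficients, so it is nondecreasing and convex for $\delta\ge0$. Hence
$$Q_\delta\ge Q\ge2Q_\delta-Q_{2\delta}\ge(1-\eta)Q_\delta.$$
Since $W_\delta\ge W$, the perturbed posterior is a mixture in which the true posterior has weight $Q/Q_\delta\ge1-\eta$.

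(b) The sum equals $N_\delta-N$. Fix the classes $c_1,\dots,c_r$, and put $\omega_t=\sum_dw_{c_t}(d)\le1$. The lengths $d_1,\dots,d_{r-1}$ determine $d_r$. All terms of $N_\delta-N$ are nonnegative, so we may replace $v$ by 1 and let these $r-1$ lengths range freely. Apart from the factors $\pi$ and $\tau$, the contribution of this class sequence is then at most
$$\prod_{t<r}(\omega_t+n\delta)-\prod_{t<r}\omega_t\le(1+n\delta)^{r-1}-1\le2n^2\delta.$$
The first inequality holds because its left side is nondecreasing in each $\omega_t$. For each $r\le n$, the products of the factors $\pi$ and $\tau$ sum to at most 1 over all class sequences. □

The algorithm works in rounds, with $\Delta=\Delta_0,2\Delta_0,4\Delta_0,\dots$, where $\Delta_0=\lceil\log(32n^3C/\varepsilon)\rceil$. A round computes approximations $\tilde Q_\delta$ and $\tilde Q_{2\delta}$, and the posteriors under $W_\delta$, all with relative error $\varepsilon/40$. It returns these posteriors if
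$$\tilde Q_{2\delta}\le(1+\varepsilon/4)\,\tilde Q_\delta.\tag{9}$$

**Theorem 1.** *For every normalized prior and every sequence of positive probability, the algorithm terminates and returns the posteriors within additive error $\varepsilon$. Let $b^*=b+\max\{0,\log(1/N)\}$. If the sequence is drawn from the model, the expected time is*
$$O\bigl(nb^*(C\log n+T)\bigr).$$
*Moreover, for every $t\ge0$, the time is $O(n(b^*+t)(C\log n+T))$ with probability at least $1-2^{-t}$. For every hidden semi-Markov model, $b^*=O(\log(nC/\varepsilon))$. The implied constants do not depend on the model.*

*Proof.* The computed ratio $\tilde Q_{2\delta}/\tilde Q_\delta$ is within a factor $1+\varepsilon/16$ of the true ratio. If (9) holds, then
$$Q_{2\delta}/Q_\delta\le(1+\varepsilon/4)(1+\varepsilon/16)\le1+\varepsilon/2.$$
By Lemma 4(a), the output has error at most $\varepsilon/2+\varepsilon/40$.

If (9) fails, then $Q_{2\delta}>(1+\varepsilon/8)Q_\delta\ge(1+\varepsilon/8)Q$, and so
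$$Q(\mathbf x)<\frac8\varepsilon\bigl(Q_{2\delta}(\mathbf x)-Q(\mathbf x)\bigr).\tag{10}$$
The right side tends to zero with $\delta$, which proves termination.

Now sum (10) over the sequences on which a given round fails, and divide by $N$. By Lemma 4(b), applied to $2\delta$, the round fails with probability at most
$$\frac{32n^3\delta}{\varepsilon N}\le2^{\Delta^*-\Delta},\qquad\text{where }\Delta^*=\Delta_0+\max\{0,\log(1/N)\}.$$
The first round with $\Delta\ge\Delta^*+t$ has $\Delta\le2(\Delta^*+t)$, and fails with probability at most $2^{-t}$. By (8), the rounds up to this one take $O(n(b^*+t)(C\log n+T))$ time together. Integrating over $t$ gives the expected time. □

REMARK. Expectation Maximization for the length distributions also needs, for all $z$ and $d$, the expected number of nonfinal segments of class $z$ and length $d$. These counts can be computed within additive error $\varepsilon$ in the same time. Run the algorithm with $\varepsilon/n$ in place of $\varepsilon$, so that the perturbation changes each count by at most $\varepsilon/2$. In the notation of (6), the perturbed count is
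$$\frac{w_z(d)+\delta}{Q_\delta}\sum_{\text{tiles}}\ \sum_{i-j=d}a_je_i.$$
The inner sums form a convolution. For every pair $(i,j)$ in a tile, $a_j(w_z(i-j)+\delta)e_i/Q_\delta$ is the posterior probability of one segment. Hence $\|a\|\|e\|\le Q_\delta/\delta$. There are $O(n)$ tiles per class, so Lemma 3 with $h=\Delta+O(b)$ is accurate enough.

### 3.2 Regular length distributions

A condition on the shape of the weights gives a worst-case time bound, and relative accuracy even for exponentially small posteriors. No normalization is needed.

**Definition 2.** *A length weight is* $(k,\Delta)$-regular *if it is given as a sum of at most $k$ components $g$ of the following kind. Each vanishes outside an interval, and on this interval it satisfies $2^{f-\Delta}\le g\le2^f$ for some concave or convex real function $f$. The intervals, the type of each component and $\Delta$ are part of the input.*

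The isochore weights are $(1,0)$-regular. So are the Poisson, binomial, negative binomial and power-law distributions, and the gamma and Weibull densities evaluated at integers. The log-normal density is $(2,0)$-regular. Imposing minimum and maximum lengths preserves regularity, and mixing adds the values of $k$. Any histogram with entries in $[2^{-\Delta},1]$ between its minimum and maximum length is $(1,\Delta)$-regular.

The function $f$ need not be given. In the concave case, take the least concave majorant of $\lfloor\log g\rfloor+1$. In the convex case, take its greatest convex minorant and add $\Delta$. Either is found in linear time, has rational values of $O(1)$ words, and satisfies the definition with $\Delta+1$ in place of $\Delta$. We assume below that this replacement has been made.

The next proof uses a monotone band of significant terms, as in [17]. It rescales exponentially, as in [14, 15], and groups antidiagonals, as in [16].

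**Lemma 5.** *For a component as in Definition 2 and any $a\ge0$, a tile product of side $s$ can be computed with relative error $O(2^{-b})$ in $O(s(b+\Delta))$ time.*

*Proof.* Assume $a\ne0$, and put $h=b+\Delta+\lceil\log s\rceil$. Number the rows and columns $0,\dots,s-1$, reversing the columns if $f$ is convex. The length $d(i,j)$ at entry $(i,j)$ is then a constant plus $i-j$ in the concave case, and a constant plus $i+j$ in the convex case.

Let $\alpha_j=\lfloor\log a_j\rfloor+1$, with $\alpha_j=-\infty$ if $a_j=0$. Define
$$\mu_i=\max_j\bigl(\alpha_j+f(d(i,j))\bigr),\qquad\nu_j=\min_i\bigl(\mu_i-f(d(i,j))\bigr),$$
$$G(i,j)=\mu_i-\nu_j-f(d(i,j)).$$
Then $\nu_j\ge\alpha_j$ and $G\ge0$. Every column of $G$ contains a zero by the definition of $\nu_j$. Every row contains a zero at a column that attains $\mu_i$. In both cases, $G$ satisfies the Monge inequality
$$G(i,j)+G(i',j')\le G(i,j')+G(i',j)\qquad(i\le i',\ j\le j').\tag{11}$$
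The same inequality holds for $-f(d(i,j))$ with any row and column offsets. The row minima of such an array can be found in $O(s)$ operations [19]. This gives $\mu$, after omitting columns with $a_j=0$, and then $\nu$. We have
$$y_i\ge2^{\mu_i-\Delta-1},\qquad g(d(i,j))\,a_j\le2^{\mu_i-G(i,j)}.\tag{12}$$
Thus only the terms in $\Gamma=\{(i,j):G(i,j)\le h\}$ are significant.

*Step 1: the shape of $\Gamma$.* If one entry on the right of (11) is zero and the other is in $\Gamma$, then both entries on the left are in $\Gamma$. We use this observation twice.

First, let $(i,j_1),(i,j_2)\in\Gamma$ and $j_1<j<j_2$, and take a zero $(i',j)$. Pair it with $(i,j_2)$ if $i'\ge i$, and with $(i,j_1)$ otherwise. It follows that $(i,j)\in\Gamma$. So row $i$ of $\Gamma$ is an interval $[\ell(i),r(i)]$.

Second, let $i<i'$. If $\ell(i')<\ell(i)$, then pairing $(i',\ell(i'))$ with a zero of row $i$ puts $(i,\ell(i'))$ in $\Gamma$, a contradiction. If $r(i')<r(i)$, then pairing $(i,r(i))$ with a zero of row $i'$ gives a similar contradiction. So $\ell$ and $r$ are nondecreasing, and two scans find them in $O(s)$ operations. Since every column has a zero, $\ell(0)=0$ and $r(s-1)=s-1$.

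*Step 2: dividing $\Gamma$ into stages.* For $0\le\sigma\le2s-2$, define
$$u_\sigma=\min\{i:i+r(i)\ge\sigma\},\qquad u'_\sigma=\max\{i:i+\ell(i)\le\sigma\},$$
$$K_\sigma=[u_\sigma,u'_\sigma]\times[\sigma-u'_\sigma,\sigma-u_\sigma].$$
This is a square of side $u'_\sigma-u_\sigma+1\ge0$. Its antidiagonal consists of the points of $\Gamma$ with $i+j=\sigma$, and $K_\sigma\subseteq\Gamma$ because $\ell$ and $r$ are monotone. Both $i+r(i)$ and $i+\ell(i)$ are strictly increasing. Hence each of the four endpoints in $K_\sigma$ grows by 0 or 1 when $\sigma$ grows by 1.

It follows that the quadrants
$$\Omega_\sigma=\{(i,j):i\ge u_\sigma,\ j\ge\sigma-u'_\sigma\}$$
decrease with $\sigma$. The quadrant $\Omega_0$ is the whole array. Put $\Omega_\sigma=\emptyset$ for $\sigma>2s-2$.

The first stage starts at $\sigma=0$. For a stage starting at $\sigma$, let $t$ be the side of $K_\sigma$, and let $m=\lfloor t/4\rfloor$. The next stage starts at $\sigma'=\sigma+m+1$, unless this exceeds $2s-2$. If $t\ge1$, the last corner of $K_\sigma$ has coordinate sum $\sigma+t-1$, so $\sigma+m\le2s-2$. Put $U=K_\sigma\cup\dots\cup K_{\sigma+m}$. The sets $\Omega_\sigma\setminus\Omega_{\sigma'}$ partition the array, and
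$$\Gamma\cap(\Omega_\sigma\setminus\Omega_{\sigma'})\subseteq U.\tag{13}$$
Indeed, a point $(i,j)$ of the left side lies in $K_{i+j}\subseteq\Omega_{i+j}$, so $i+j<\sigma'$. If $i+j\ge\sigma$, the point is in $U$. If $i+j<\sigma$, membership in $\Omega_\sigma$ forces it into $K_\sigma$. By (13), a stage with $t=0$ can be skipped.

*Step 3: one rescaling suffices for a stage.* For a nonempty square $K\subseteq\Gamma$, let $A_K$ be the affine function that agrees with $f$ at the ends of the interval $d(K)$. If $K$ is a single point, take $A_K$ constant. Two corners of $K$ map to the ends of $d(K)$, and the other two map to its midpoint. At these corners, the two sides of (11) differ by at most $2h$. Therefore $|f-A_K|\le h$ at the midpoint. The function $|f-A_K|$ is concave on $d(K)$ and vanishes at its ends, so
$$|f-A_K|\le2h\quad\text{on }d(K).$$

All squares $K$ of the stage contain the square
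$$K^\circ=[u_\sigma+m,u'_\sigma]\times[\sigma-u'_\sigma+m,\sigma-u_\sigma],$$
and lie within its enlargement by $m$ on every side. Under $d$, these two squares map to concentric intervals of half-lengths $t-m-1$ and $t+m-1\le2(t-m-1)$. Let $A=A_{K_\sigma}$. The affine function $A_K-A$ is bounded in absolute value by $4h$ on the smaller interval, and hence by $8h$ on the larger. Consequently, $|f-A|\le10h$ on $d(U)$.

Put $G'(i,j)=\mu_i-\nu_j-A(d(i,j))$, so that $|G'|\le11h$ on $U$. Let $I'\times J'$ be the smallest rectangle containing $U$, and fix $(i_0,j_0)\in K^\circ$. For $(i,j)\in I'\times J'$, both $(i,j_0)$ and $(i_0,j)$ lie in $U$. Since $G'$ is a function of $i$ plus a function of $j$,
$$|G'(i,j)|=|G'(i,j_0)+G'(i_0,j)-G'(i_0,j_0)|\le33h.$$

To avoid computing exponentials to high precision, round $A(d(i_0,j_0))$ to an integer. Also replace the slope of $A$ by a number $\log\theta$ within $1/(4t)$ of it. A suitable $\theta$ needs $O(\log(2t))$ mantissa bits and is found in $O(t)$ time. These changes move $A$ by at most 2 on $d(I'\times J')$, and the values $2^{A(d)}$ can now be generated by repeated multiplication. For the modified $A$,
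$$g(d)2^{-A(d)}\le2^{11h}\ \text{ on }d(U),\qquad a_j2^{A(d(i,j))}\le2^{\mu_i+34h}\ \text{ on }I'\times J'.\tag{14}$$

*Step 4: the computation.* The set $(I'\times J')\cap(\Omega_\sigma\setminus\Omega_{\sigma'})$ is a disjoint union of at most two rectangles, with sides $O(t)$. In each rectangle we sum, row by row, the terms with $d(i,j)\in d(U)$.

Write $A(d(i,j))=\varphi_i+\psi_j$. Convolve $g2^{-A}$, restricted to the interval $d(U)$, with the numbers $a_j2^{\psi_j}$ from the rectangle's columns, taken in their original order. Then multiply the result for row $i$ by $2^{\varphi_i}$. By (14), Lemma 3 with precision $46h$ makes an error of at most $2^{\mu_i-h}$ in row $i$. Rounding the rescalings and the sums to $O(h)$ bits adds relative error $O(2^{-b})$.

No term is counted twice, and by (13) every term in $\Gamma$ is counted. A row omits at most $s$ terms and meets at most $4s$ rectangles. By (12), its relative error is at most
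$$5s\,2^{\Delta+1-h}+O(2^{-b})=O(2^{-b}).$$
A stage takes $O((t+1)h)$ time and advances $\sigma$ by $\lfloor t/4\rfloor+1$. The total time is therefore $O(sh)$. □

Lemmas 2 and 5 together give the following result.

**Theorem 2.** *If all length weights $w_z$ are $(k,\Delta)$-regular, then $Q$ and the posteriors can be computed with relative error $\varepsilon$ in worst-case time*
$$O\bigl(n(b+\Delta)(kC\log n+T)\bigr).$$
*The weights $\pi$, $\tau$ and $v$ and the letter distributions are arbitrary.*

### 3.3 Length distributions with gaps

An empirical histogram may have many empty bins. Similarly, one may want the uniform distribution over segmentations whose lengths belong to arbitrary prescribed sets. Such weights need not be regular with small $k$. We treat them by separating frequent from rare magnitudes, in the manner of Abrahamson's string matching algorithm [20].

**Theorem 3.** *If every $w_z(d)$ is zero or lies in $[2^{-\Delta},1]$, then $Q$ and the posteriors can be computed with relative error $\varepsilon$ in worst-case time*
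$$O\bigl(n(b+\Delta)(C\sqrt n+T)\bigr).$$

*Proof.* Use the single component $g=w_z$, and let $h=b+\Delta+\lceil\log s\rceil$. By Lemma 2, it suffices to show that $M(s)=O(s^{3/2}h)$. Assign each index $j$ with $a_j>0$ to the *level* $\lfloor(\log a_j)/h\rfloor$. Call a level *heavy* if it has more than $\sqrt s$ indices.

There are at most $\sqrt s$ heavy levels. For each, apply Lemma 3 with precision $2h$ to the restriction $a'$ of $a$ to that level. A nonzero entry of the product is at least $2^{-\Delta-h}\|a'\|$, so its relative error is at most $2^{\Delta-h}$. Zero entries are computed exactly.

Sort the other levels in decreasing order. Pack consecutive whole levels into $O(\sqrt s)$ nonempty groups of at most $2\sqrt s$ indices each. For each group, an exact convolution of two indicator sequences finds the rows $i$ to which the group contributes a nonzero term. For each row, sum directly over the first contributing group and the group that follows it.

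Let $j$ be a contributing index in the first of these two groups. Every omitted index $j'$ with a nonzero term is at least two levels below $j$, so $a_{j'}<2^{-h}a_j$. Since $y_i\ge2^{-\Delta}a_j$, the omitted terms sum to at most $s2^{\Delta-h}y_i\le2^{-b}y_i$.

The $O(\sqrt s)$ convolutions and the direct sums take $O(s^{3/2}h)$ time. □

### 3.4 Computing the best segmentation

For the best segmentation, we assume that the logarithms of all weights and letter probabilities are represented on a common scale by *scores*. A score is $-\infty$ or an integer of $O(1)$ words. Faster algorithms are known when the length scores are exactly concave or convex on each piece [9, 10]. The next theorem allows deviations, such as those caused by rounding or by sampling noise.

**Theorem 4.** *Suppose that the scores are integers or $-\infty$. For each class, suppose that the lengths with finite score form at most $k$ given intervals, on each of which the length score is within $\Delta$ of a concave or convex function. Then a segmentation of maximum total score can be found in worst-case time*
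$$O\bigl(nkC(\Delta+1)\log^2n+nT\bigr).$$

*Proof.* Evaluate (1) with maxima and sums in place of sums and products, using the tiles of Lemma 2. A tile now requires $m_i=\max_j(\alpha_j+\gamma(i-j))$, where $\gamma$ is the length score and each $\alpha_j$ is an integer or $-\infty$.

We use the standard encoding of maxima as sums of powers. Let $\beta$ be the least power of two exceeding $4s$, and put $a_j=\beta^{\alpha_j}$ and $g=\beta^\gamma$. Then $\beta^{m_i}\le y_i\le s\beta^{m_i}$. Lemma 5, with $b$ replaced by a large constant and $\Delta$ by $O(\Delta\log\beta)$, finds $\tilde y_i$ within a factor 2 of $y_i$. This takes $O(s(\Delta+1)\log n)$ time. Then $m_i=\lfloor\log_\beta(2\tilde y_i)\rfloor$, with $m_i=-\infty$ if $\tilde y_i=0$. Summing over the tiles gives the time bound.

The last segment is chosen among $nC$ candidates. To trace back from a segment that ends at $i$, try $j=i-1,i-2,\dots$ until the maximum is attained, and then inspect the $C$ possible preceding classes. Each scan costs the length of the segment found, so the traceback takes $O(nC)$ time. □

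## 4 Limitations

Theorem 1 allows all length distributions but bounds the time only for sequences drawn from the model. Theorem 2 allows all sequences but restricts the distributions. Removing both restrictions would require a near-linear algorithm for the following problem.

Given polynomially bounded integer sequences $f_1,f_2$ on $[1,s]$ and $f_3$ on $[2,2s]$, decide whether
$$f_1(i)+f_2(j)>f_3(i+j)\quad\text{for some }i,j.\tag{15}$$
This is the problem of verifying an upper bound on a $(\max,+)$-convolution [21]. The first truly subquadratic algorithms for that convolution appeared in 2026 [22], and we know of no near-linear algorithm for (15).

**Theorem 5.** *Suppose that the posteriors can be computed within additive error $1/4$ in worst-case time $t(n)$, for all normalized priors with five classes and $N\ge1$, over a binary alphabet. Then (15) can be decided in $t(2s+2)+O(s)$ time.*

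*Proof.* Let $n=2s+2$ and $\mathbf x=0^{n-1}1$. Classes 1 to 4 always emit 0, and class 5 always emits 1. Put $\pi(1)=\pi(4)=1/2$ and $v\equiv1$. Give weight 1 to the transitions $1\to2\to3\to5$ and $4\to5$.

Let $B$ be a polynomially bounded integer that exceeds the absolute values of all the given entries. Let $\beta$ be the least power of two with $\beta\ge4s^2$. Set
$$w_1(i)=\beta^{2(f_1(i)-B)},\qquad w_2(j)=\beta^{2(f_2(j)-B)},$$
$$w_3(2s+1-l)=\beta^{-2(f_3(l)+B)},\qquad w_4(2s+1)=\beta^{1-6B}.$$
All other weights are zero. The prior is normalized, and the one-segment segmentations show that $N\ge1$.

A segmentation of positive posterior probability has class sequence $1,2,3,5$ or $4,5$, and its last segment has length one. Hence $q_1(1)+q_4(1)=1$, and
$$\frac{q_1(1)}{q_4(1)}=\sum_{i,j}\beta^{2(f_1(i)+f_2(j)-f_3(i+j))-1}.$$
This ratio is at least 4 if (15) holds, and at most $1/4$ otherwise. Accordingly, $q_1(1)\ge4/5$ or $q_1(1)\le1/5$, and an estimate within $1/4$ distinguishes the two cases. □

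REMARK. An $O(nC)$ bound for $(1,\lceil\log n\rceil)$-regular weights, with inverse-polynomial relative error, would give linear-time integer convolution. Take three classes with the same letter distribution, forced to occur in the order $1,2,3$, with $v_1=v_2=0$, $v_3=1$ and $n=2s+1$. Let $w_1,w_2$ be sequences on $[1,s]$ with integer entries in $[1,s]$. Then $q_{\to3}(l+1)=(w_1*w_2)(l)/N$, where $N=(\sum w_1)(\sum w_2)$. Relative error $1/(4s^3)$ determines the convolution exactly.

## 5 Conclusion

Near-linear posterior computation does not depend on the special form of the isochore distribution. It is possible for every hidden semi-Markov model in expected time under the model, with a test that certifies the additive error on the sequence at hand. For regular length weights, which include the usual parametric families with arbitrary length thresholds, it is possible in the worst case and with relative error.

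We have not implemented the algorithms or optimized their constants. Theorem 1 gives no near-linear time guarantee when the sequence comes from a different source. It would be useful to know which kinds of misspecification preserve its bound. We also leave open whether the exponent $3/2$ in Theorem 3 can be lowered, and how far the workspace can be reduced along the lines of [2, Theorem 4].

## References

1. Rabiner, L.R.: A tutorial on hidden Markov models and selected applications in speech recognition. Proc. IEEE **77** (1989) 257–286
2. Csűrös, M., Cheng, M.T., Grimm, A., Halawani, A., Landreau, P.: Segmentation with an isochore distribution. In: Proc. WABI 2006. LNCS **4175**, Springer (2006)
3. Burge, C., Karlin, S.: Prediction of complete gene structures in human genomic DNA. J. Mol. Biol. **268** (1997) 78–94
4. Yu, S.Z.: Hidden semi-Markov models. Artif. Intell. **174** (2010) 215–243
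5. Johnson, B.K., Goralski, T., Semwal, A., Shen, H., Jang, H.J.: Streaming structured inference with Flash-SemiCRF. arXiv:2604.18780 (2026)
6. Durbin, R., Eddy, S.R., Krogh, A., Mitchison, G.: Biological Sequence Analysis. Cambridge University Press (1998)
7. Fixman, M., Freire, J.J.: Theory of DNA melting curves. Biopolymers **16** (1977) 2693–2704
8. Dewar, M., Wiggins, C., Wood, F.: Inference in hidden Markov models with explicit state duration distributions. IEEE Signal Process. Lett. **19** (2012) 235–238
9. Eppstein, D.: Sequence comparison with mixed convex and concave costs. J. Algorithms **11** (1990) 85–101
10. Tweed, D., Fisher, R., Bins, J., List, T.: Efficient hidden semi-Markov model inference for structured video sequences. In: Proc. VS-PETS (2005)
11. Hairer, E., Lubich, C., Schlichte, M.: Fast numerical solution of nonlinear Volterra convolution equations. SIAM J. Sci. Stat. Comput. **6** (1985) 532–541
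12. van der Hoeven, J.: Relax, but don't be too lazy. J. Symb. Comput. **34** (2002) 479–542
13. Kordalis, L., Trevezas, S.: Algebraic and FFT-based methods for discrete-time matrix convolutions with applications to semi-Markov models. arXiv:2605.30379 (2026)
14. Wilson, H., Keich, U.: Accurate pairwise convolutions of non-negative vectors via FFT. Comput. Stat. Data Anal. **101** (2016) 300–315
15. van der Hoeven, J.: Making fast multiplication of polynomials numerically stable. Preprint, Université Paris-Sud (2008)
16. Bui, H.D.: Faster stable numerical polynomial multiplication. arXiv:2610.00387 (2026)
17. Bringmann, K., Cassis, A.: Faster 0-1-knapsack via near-convex min-plus-convolution. In: Proc. ESA (2023). arXiv:2305.01593
18. Fürer, M.: How fast can we multiply large integers on an actual computer? In: Proc. LATIN (2014)
19. Aggarwal, A., Klawe, M.M., Moran, S., Shor, P., Wilber, R.: Geometric applications of a matrix-searching algorithm. Algorithmica **2** (1987) 195–208
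20. Abrahamson, K.: Generalized string matching. SIAM J. Comput. **16** (1987) 1039–1051
21. Cygan, M., Mucha, M., Węgrzycki, K., Włodarczyk, M.: On problems equivalent to (min,+)-convolution. ACM Trans. Algorithms **15** (2019)
22. Alman, J., Vassilevska Williams, V.: Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783 (2026)
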